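# Simultaneous Switchback Experiments: Exact Errors and Minimax Designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $K$ switchback experiments that share one market. Xiong, Chin, and Taylor (2024) decomposed the mean-squared error (MSE) of the Horvitz–Thompson estimator in this setting, assuming that each interval is assigned by an independent coin. We extend their decomposition to arbitrary designs and potential outcomes, and make it exact for any number of events. We then minimize the worst-case MSE over all joint designs. For additive interventions with smoothly varying total effects, we determine the minimum up to constant factors, accounting for carryover, periodicity, correlated errors, and the number of experiments. With horizon $T$, carryover duration $h$, and smoothness $\beta\ge 1/2$, the noiseless rate is $(Kh/T)^{(4\beta+2)/(2\beta+3)}$. Independent coins cannot improve on $(K^2h/T)^{2/3}$. When teams randomize separately from a common protocol, we find the sharp asymptotic constant. It is attained by intervals whose lengths are inversely proportional to the square root of the event density.

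## 1. Introduction

Digital platforms often test a product change by turning it on and off for an entire market. On a ride-hailing platform, several teams may do so in the same city during the same two weeks. Each team would like to switch rarely, because the market needs time to adjust. Each also needs enough switches to separate its intervention from time trends, correlated shocks, and the other teams' interventions.

Xiong, Chin, and Taylor (2024), hereafter XCT, quantified these forces. Their Theorems 4.1 and 4.2 decompose the bias and MSE of the Horvitz–Thompson (HT) estimator when assignments are independent across intervals and experiments. They use the decomposition to motivate several heuristic designs, which they compare on historical data.

Two questions remain. What is the error when assignments are dependent, as in the balanced design that performs best in their case study? And how small can any design make this error? This paper answers both.

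### 1.1. Summary of Contributions

For the analysis, Theorem 3.1 gives the exact bias and MSE under every design, with no assumption on the form of carryover or on interactions. It includes a term of order $1/n$, for $n$ events, that is absent from the formula of XCT.

For the design, our main result, Theorem 3.2, determines the minimax MSE up to constants that depend only on the smoothness exponent and the bounds on the event density. The lower bound allows any dependence over time and across experiments. The upper bound comes from a new *coded switchback*. The table shows the comparison in the noiseless setting of Corollary 3.1, with effects of unit size.

| Class of designs | Smallest worst-case MSE |
|---|---|
| Independent coins on any intervals, as in the theorems of XCT | $\gtrsim \min\{1,K^2h/T\}^{2/3}$ |
| Independent draws from any common protocol, $K\ge2$ | $\gtrsim \min\{1,Kh/T\}^{2/3}$ |
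| All designs | $\asymp \min\{1,Kh/T\}^{(4\beta+2)/(2\beta+3)}$ |

For the second class, Theorem 3.3 gives the sharp constant when $K$ is fixed, and a design that attains it. It also shows that randomly offset versions of the fixed duration and change-of-measure designs of XCT tie to first order. Both are suboptimal unless the event density is uniform.

### 1.2. Related Work

Our work builds most directly on XCT, whose framework and estimator we adopt. For a single intervention, Bojinov et al. (2023) optimize the randomization points of independently assigned intervals. Hu and Wager (2022) identify the MSE rate $T^{-2/3}$ for the difference in means under the standard design, and improve it with burn-in periods. Wen et al. (2024) study how autocorrelation affects the switching frequency.

Recent work enlarges the class of designs. Hu (2026) derives a spectral MSE formula for renewal designs with an estimator that discards contaminated observations. Guo and Liang (2026) optimize Markov and cyclic designs for least squares. Zeng et al. (2026) use sequential rerandomization. These papers concern one intervention and particular families of designs. We know of no earlier minimax result for simultaneous switchback experiments.

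Several of our tools are classical. Hadamard matrices separate factors in the designs of Plackett and Burman (1946). Run orders that resist trends or have few level changes are studied by Coster and Cheng (1988) and Cheng et al. (1998). Multiplying orthogonal codes by a common scrambling sequence is standard in communications (Viterbi 1995). We remove trends using the theorem of Hobby and Rice (1965), with repeated halving as in necklace splitting (Alon 1987). The lower bound uses randomly signed bumps as in Bakhvalov (1959), and a dimension argument in the spirit of Welch (1974).

## 2. Problem Setup

There are $K\ge1$ experiments on $[0,T)$. Experiment $k$ follows a right-continuous path $W_{k,t}\in\{0,1\}$ with finitely many switches. Write $X_{k,t}=2W_{k,t}-1$. A *design* is any joint law of the $K$ paths, chosen before the experiment, with $\mathbb P(W_{k,t}=1)=1/2$ for all $k,t$.

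The market has potential outcomes $Y_t(\boldsymbol w)$, and $Y_t=Y_t(\boldsymbol W)$. Events occur at times $t_1,\dots,t_n$ with density $f$, and we observe $Y^{(i)}=Y_{t_i}+\varepsilon^{(i)}$. All functions are measurable and all outcomes are square integrable. Integrals without limits run over the horizon, and $\iint g\,ff$ means $\iint g(s,t)f(s)f(t)\,ds\,dt$.

### 2.1. Estimands

Let $\boldsymbol 1_k$ denote the paths with intervention $k$ always on and all others always off. The global average treatment effect of intervention $k$ is
$$\delta_k^{\rm gate}=\int\delta_{k,t}f(t)\,dt,\qquad \delta_{k,t}=Y_t(\boldsymbol 1_k)-Y_t(\boldsymbol 0).$$

### 2.2. Post-Experiment Estimation

Each team uses the HT estimator
$$\hat\delta_k=\frac2n\sum_{i=1}^nX_{k,t_i}Y^{(i)},\qquad \mathrm{MSE}_k=\mathbb E\big(\hat\delta_k-\delta_k^{\rm gate}\big)^2 .$$

### 2.3. Switchback Designs

We distinguish three classes.

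- A design has *independent coins* if each experiment has a possibly random partition into intervals and, given the partitions, all interval assignments are independent fair coins.
- A design is *uncoordinated* if the $K$ paths are independent and identically distributed. Dependence over time is unrestricted.
- A design is *balanced* if $X_{k,t+T/2}=-X_{k,t}$ for all $k$ and $t<T/2$.

The following two designs attain our bounds.

**Example 2.1 (Coded switchback).** Fix an integer $q\ge1$ and a length $0<\ell\le T/K$. Let $Q\in[K,2K)$ be a power of two, and take a $Q\times Q$ Hadamard matrix.

1. Divide $[0,T/2)$ into $\lceil T/(2K\ell)\rceil$ equal *frames*. Split each frame into $Q$ *cells* that have equal values of $\int pf$ for every polynomial $p$ of degree below $q$. Each cell is a union of at most $2(q+1)$ intervals.
2. Independently in each frame, give the experiments $K$ distinct uniformly random rows of the matrix, and multiply each row by an independent fair sign. The entries define a sign $U_k(A)$ for each cell $A$.
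3. Cut each interval of each cell into the fewest equal *pieces* of length at most $\ell$. On each piece, choose a sign function with at most $q$ changes that is orthogonal to all such $pf$. Multiply it by an independent fair sign. Call the resulting function $\zeta_t$.
4. Set $X_{k,t}=\zeta_tU_k(A)$ for $t\in A$, and $X_{k,t+T/2}=-X_{k,t}$.

Appendix A.2 shows that the cells and sign functions exist. For $q=1$, one can use intervals of equal event probability as cells, and flip the sign at the median of each piece.

**Example 2.2 (Clock switchback).** Fix a continuous positive function $g$ of period $T/2$, a scale $c>0$, an even integer $N$, and $\chi\in\{1,2\}$. Each team independently draws a uniform offset $O\in[0,1)$ and gives time $t<T/\chi$ the label
$$\lfloor\Phi(t)-O\rfloor,\qquad \Phi(t)=c^{-1}\int_0^tg .$$
The integers are divided into groups of $N$ consecutive labels. Independently in each group, a uniformly random half of the labels are treated. If $\chi=2$, the path is extended to be balanced.

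The clock $g=1$ gives fixed durations, and $g=f$ gives change-of-measure intervals. We call $g=\sqrt f$ the *square-root switchback*.

## 3. Analysis of Switchback Design

Section 3.1 states the assumptions, Section 3.2 defines the statistics used in the decomposition, and Section 3.3 presents the results. Proofs are in Appendix A.

### 3.1. Assumptions

The decomposition requires only the first assumption.

**Assumption 3.1 (Exogeneity).** Event times are i.i.d. with density $f$ and independent of the randomization. Given the times and the randomization, the errors have mean zero, variances $v(t_i)$, and covariances $\Gamma(t_i,t_j)$ for $i\ne j$.

For the design problem, fix $\beta>0$, $q=\lceil\beta\rceil$, and a time scale $P\in(0,T]$. Let $\mathcal H$ be the Hölder class of functions $m$ with
$$|m|\le1,\qquad |m^{(q-1)}(s)-m^{(q-1)}(t)|\le P^{-\beta}|s-t|^{\beta-q+1}.$$

**Assumption 3.2 (Periodicity).** The density $f$ is known, has period $T/2$, and satisfies $1/\kappa\le Tf\le\kappa$. The control outcome is $y_t=y_t^{\rm per}+y_t^{\rm sm}$. Here $y^{\rm per}$ is any function of period $T/2$ bounded by $B$, and $y^{\rm sm}\in b\mathcal H$.

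**Assumption 3.3 (Carryover effects).** Fix $a>0$ and $h\in(0,T]$. There are signed measures $G_{k,t}$ on $[0,t]$, of total variation at most $a$, such that
$$Y_t(\boldsymbol w)=y_t+\sum_{k=1}^K\int w_{k,s}\,G_{k,t}(ds).$$
The total effect $t\mapsto\delta_{k,t}=G_{k,t}([0,t])$ lies in $a\mathcal H$. There are functions $\theta_k:[0,\infty)\to[0,a]$ with
$$|G_{k,t}|\big([0,t-u)\big)\le\theta_k(u),\qquad\int_0^\infty\theta_k\le ah .$$

This is the additive kernel model of XCT, with bounds on its size and smoothness. An atom at $t$ is the instantaneous effect. Kernels may change sign, have infinite range, and change shape arbitrarily with $t$. Only their total mass must be smooth.

**Assumption 3.4 (Correlated errors).** For fixed $\sigma\ge0$ and $\tau>0$, we have $v\le\sigma^2$ and $|\Gamma(s,t)|\le\sigma^2\mathbf 1\{|s-t|\le\tau\}$.

The *risk* of a design is $R=\max_k\sup\mathrm{MSE}_k$. The supremum is over all outcomes and errors satisfying Assumptions 3.1–3.4, with $f$ and the parameters fixed.

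**Remark 3.1 (Why additivity is imposed).** Let $K=2$ and $Y_t=\alpha W_{2,t}+\gamma W_{1,t}W_{2,t}$. The bias of $\hat\delta_1$ is $\alpha r+\gamma(1+r)/2$, where $r=\int\mathbb E[X_{1,t}X_{2,t}]f$. Its maximum over $|\alpha|,|\gamma|\le a$ is at least $a/2$. Thus no design makes the HT estimator uniformly consistent when such interactions are allowed.

### 3.2. Interval-Level Statistics

Represent a design by a random *template* $\mathcal T$ and, given $\mathcal T$, independent fair signs $\xi_1,\dots,\xi_M$:
$$X_{k,t}=x_{k,t}\,\xi_{m(k,t)},\qquad \xi_0=1 .$$
The template determines $M$, the signs $x_{k,t}$, and the labels $m(k,t)\in\{0,\dots,M\}$. A coin may be shared across intervals and experiments. For example, a balanced design reuses each coin in the second half with the opposite sign. Every design has such a representation, because any randomness can be placed in the template.

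Fix $k$. Let $\mathcal I_m=\{t:m(k,t)=m\}$, and let $\xi_S=\prod_{m\in S}\xi_m$ for $S\subseteq\{1,\dots,M\}$. Define
$$J^{(m)}(S)=2\int_{\mathcal I_m}x_{k,t}\,\mathbb E[\xi_SY_t\mid\mathcal T]f(t)\,dt,\qquad C^{(m)}=\iint_{\mathcal I_m^2}x_{k,s}x_{k,t}\,\Gamma\,ff .$$
Below, $\triangle$ denotes symmetric difference, and $\{0\}$ is read as the empty set.

### 3.3. Main Results

**Theorem 3.1 (Bias and mean-squared error).** *Under Assumption 3.1, for every design and every $n\ge1$, the bias of $\hat\delta_k$ is $\mathbb E[\mathrm{Bias}_{\mathcal T}]$, and*
$$\mathrm{MSE}_k=\frac1nV^{\rm samp}+\frac{n-1}{n}\Big(\mathbb E[\mathrm{Bias}_{\mathcal T}^2]+V^{\rm assign}+V^{\rm meas}\Big),$$
*where*
$$\begin{aligned}
\mathrm{Bias}_{\mathcal T}&=\sum_mJ^{(m)}(\{m\})-\delta^{\rm gate}_k,&
V^{\rm assign}&=\mathbb E\sum_{S\ne\emptyset}\Big(\sum_mJ^{(m)}(S\triangle\{m\})\Big)^2,\\
V^{\rm meas}&=4\,\mathbb E\sum_mC^{(m)},&
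V^{\rm samp}&=\mathbb E\int\big[(2X_{k,t}Y_t-\delta_k^{\rm gate})^2+4v(t)\big]f(t)\,dt .
\end{aligned}$$

To compare with XCT, take one experiment with independent coins and their kernel model. In their notation, $J^{(m)}(\emptyset)=\Xi^{(m)}+2\mu^{(m)}_{Y^{\rm ctrl}}$ and $J^{(m)}(\{m'\})=I^{(m,m')}$ for $m'\neq m$. Also $J^{(m)}(S)=0$ for $|S|\ge2$. Hence
$$V^{\rm assign}=\sum_m\big(\Xi^{(m)}+2\mu^{(m)}_{Y^{\rm ctrl}}\big)^2+\sum_{m<m'}\big(I^{(m,m')}+I^{(m',m)}\big)^2,$$
which is their variance term.

The two MSE formulas then agree as $n\to\infty$, but not for finite $n$. With $Y\equiv1$, no errors, and $M$ equally likely intervals, their formula gives $4/M$. The exact value is $4/M+4(1-1/M)/n$.

We now minimize over designs. From here on, $\lesssim$, $\gtrsim$, and $\asymp$ hide positive constants that depend only on $\beta$ and $\kappa$. Put
$$e(w)=\min\{1,w/P\}^{\beta},\qquad \psi(w)=e(w)^2\,w/T .$$

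**Theorem 3.2 (Minimax error).** *For all parameter values, all $K\ge1$, and all $n\ge2$,*
$$\inf_{\rm designs}R\ \asymp\ \frac{\sigma^2+(B+b+Ka)^2}{n}+\inf_{0<\ell\le T/K}\Psi(\ell),$$
*where*
$$\Psi(\ell)=\underbrace{a^2\min\{1,h/\ell\}^2}_{\text{carryover}}+\underbrace{(b+Ka)^2\,\psi(\ell)}_{\text{mean outcome}}+\underbrace{a^2\,\psi(K\ell)}_{\text{simultaneous experiments}}+\underbrace{\sigma^2\min\{\tau,\ell\}/T}_{\text{correlated errors}} .$$
*The coded switchback attains this order whenever $\ell$ minimizes $\Psi$ within a factor of two.*

The periodic baseline enters only through event sampling. The mean outcome can be balanced within a time span $\ell$. Separating $K$ interventions that switch on that scale requires a span of order $K\ell$, so the drift of their effects over this longer span determines the third term.

**Corollary 3.1 (Rates).** *If $P=T$, $\beta\ge1/2$, $b\le Ka$, and $\sigma=0$, then in the limit $n\to\infty$,*
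$$\inf_{\rm designs}R\asymp a^2\min\{1,Kh/T\}^{(4\beta+2)/(2\beta+3)} .$$

The restricted classes cannot reach this rate.

**Proposition 3.1 (Restricted designs).** *Let $n\ge2$. For all parameter values:*

1. *Every design with independent coins has $R\gtrsim a^2\min\{1,K^2h/T\}^{2/3}$.*
2. *If $K\ge2$, every uncoordinated design has $R\gtrsim a^2\min\{1,Kh/T\}^{2/3}$.*

For Lipschitz effects, the coded switchback therefore improves the exponent from $2/3$ to $6/5$. In the setting of Corollary 3.1, the risk can be made $o(a^2)$ exactly when $K=o(T/h)$. Independent coins require $K=o(\sqrt{T/h})$.

Teams cannot always coordinate. The last result solves their problem with the sharp constant.

**Theorem 3.3 (Optimal uncoordinated design).** *Let $K\ge2$ and let $f$ be continuous. Let $h\to0$ with $\tau+1/n=o(h^{2/3})$ and all other parameters fixed. Consider either balanced uncoordinated designs, with $\chi=2$, or all uncoordinated designs when $B=0$, with $\chi=1$. Put $\nu=\chi(K-1)$ and $I=\int f^{3/2}$. Over the chosen class,*
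$$\inf R=(1+o(1))\;3^{1/3}a^2\,(\nu hI^2)^{2/3}. \tag{3.1}$$
*The clock switchback with fixed $g$, with $c$ of order $h^{2/3}$, and with $N\to\infty$ and $Nc\to0$, has*
$$R=(1+o(1))\,a^2\left[\frac{h^2}{c^2}\Big(\int fg\Big)^2+\frac{2\nu c}{3}\int\frac{f^2}{g}\right]. \tag{3.2}$$
*It attains (3.1) when $g=\sqrt f$ and $c^3=3h^2I/\nu$.*

Minimizing (3.2) over $c$ gives (3.1) with $I^2$ replaced by $\int fg\cdot\int f^2/g$. This product equals $\int f^2$ for both $g=1$ and $g=f$. By Cauchy–Schwarz, $\int f^2>I^2$ unless $f$ is uniform.

## 4. Discussion and Conclusion

We have determined how accurately the HT estimator can measure several interventions in one market. A platform that schedules experiments jointly can obtain a faster rate than any choice of intervals with independent coins. When teams randomize separately, the square-root switchback is asymptotically optimal in the classes of Theorem 3.3.

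These results optimize the design for the estimator analyzed by XCT. They are not lower bounds for estimators that use burn-in periods or regression adjustment, or for designs that adapt to observed outcomes. Our designs require the event density and bounds on the model parameters, which prior experiments can inform. The sharp constant in Theorem 3.2 remains open.

## References

Alon, N. 1987. Splitting necklaces. *Advances in Mathematics* 63, 247–253.

Bakhvalov, N. S. 1959. On the approximate calculation of multiple integrals. English translation in *Journal of Complexity* 31 (2015), 502–516.

Bojinov, I., D. Simchi-Levi, J. Zhao. 2023. Design and analysis of switchback experiments. *Management Science* 69, 3759–3777.

Cheng, C.-S., R. J. Martin, B. Tang. 1998. Two-level factorial designs with extreme numbers of level changes. *Annals of Statistics* 26, 1522–1539.

Coster, D. C., C.-S. Cheng. 1988. Minimum cost trend-free run orders of fractional factorial designs. *Annals of Statistics* 16, 1188–1205.

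Guo, W., T. Liang. 2026. Experimental design when N equals one. arXiv:2606.28200.

Hobby, C. R., J. R. Rice. 1965. A moment problem in $L_1$ approximation. *Proceedings of the American Mathematical Society* 16, 665–670.

Hu, Y. 2026. Spectral design of random-duration switchbacks. arXiv:2609.13698.

Hu, Y., S. Wager. 2022. Switchback experiments under geometric mixing. arXiv:2209.00197.

Plackett, R. L., J. P. Burman. 1946. The design of optimum multifactorial experiments. *Biometrika* 33, 305–325.

Viterbi, A. J. 1995. *CDMA: Principles of Spread Spectrum Communication*. Addison-Wesley.

Welch, L. R. 1974. Lower bounds on the maximum cross correlation of signals. *IEEE Transactions on Information Theory* 20, 397–399.

Wen, Q., C. Shi, Y. Yang, N. Tang, H. Zhu. 2024. Unraveling the interplay between carryover effects and reward autocorrelations in switchback experiments. arXiv:2403.17285.

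Xiong, R., A. Chin, S. J. Taylor. 2024. Data-driven switchback experiments: Theoretical tradeoffs and empirical Bayes designs. arXiv:2406.06768.

Zeng, Z., C. Adjaho, A. Bucarey, C. Qin, R. Zhang, P. Hoban, R. Johari, S. Wager. 2026. Sequentially rerandomized switchback experiments. arXiv:2604.02489.

## Appendix A. Proof of Main Results

### A.1. Proof of Theorem 3.1

Let $Z_k=2\int X_{k,t}Y_tf(t)\,dt-\delta_k^{\rm gate}$. The estimation error is the average of the $n$ variables $2X_{k,t_i}Y^{(i)}-\delta_k^{\rm gate}$. Each has second moment $V^{\rm samp}$. Given the randomization, each has mean $Z_k$, and two distinct ones have expected product $Z_k^2+4\iint X_{k,s}X_{k,t}\Gamma ff$.

Given $\mathcal T$, the mean of $X_{k,s}X_{k,t}$ is $x_{k,s}x_{k,t}$ if $s$ and $t$ share a label, and zero otherwise. Therefore
$$\mathrm{MSE}_k=\frac1nV^{\rm samp}+\frac{n-1}n\big(\mathbb EZ_k^2+V^{\rm meas}\big),\qquad V^{\rm meas}=4\,\mathbb E\iint X_{k,s}X_{k,t}\Gamma ff. \tag{A.1}$$

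Given $\mathcal T$, the products $\xi_S$ form an orthonormal basis for functions of the coins. Since $\xi_S\xi_m=\xi_{S\triangle\{m\}}$, the coefficient of $\xi_S$ in $Z_k+\delta_k^{\rm gate}$ is $\sum_mJ^{(m)}(S\triangle\{m\})$. The empty set gives the bias. Parseval's identity gives $\mathbb EZ_k^2=\mathbb E[\mathrm{Bias}^2_{\mathcal T}]+V^{\rm assign}$. ∎

### A.2. Proof of the Upper Bound in Theorem 3.2

We use the theorem of Hobby and Rice (1965): *for any $r$ real integrable functions on a bounded interval, there is a $\{\pm1\}$-valued function with at most $r$ sign changes that is orthogonal to all of them.* It supplies the sign functions in step 3 of Example 2.1. The next lemma supplies the cells.

**Lemma A.1 (Equal splitting).** *If $Q$ is a power of two, an interval can be partitioned into $Q$ sets, each a union of at most $2(q+1)$ intervals, that have equal values of $\int pf$ for every polynomial $p$ of degree below $q$.*

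*Proof.* It suffices to halve a set $A$ made of $r\le2(q+1)$ disjoint intervals $A_i$ while keeping this bound. Apply the Hobby–Rice theorem to the $q$ functions $t^jf\mathbf 1_A$, $0\le j<q$, and to $\sum_i\mathbf 1_{A_i}/|A_i|$. Split $A$ by the resulting sign.

The two parts have equal moments. By orthogonality to the last function, each part contains at most $r/2$ whole intervals $A_i$. Every other interval of that part has a sign change as an endpoint, and each sign change borders that part on only one side. So each part has at most $r/2+q+1\le2(q+1)$ intervals. ∎

**Lemma A.2 (Random codes).** *For $j\ne k$ and fixed coefficients $\gamma(A,A')$,*
$$\mathbb E\Big(\sum_{A,A'}\gamma(A,A')U_k(A)U_j(A')\Big)^2\le2\sum_{A,A'}\gamma(A,A')^2 .$$

*Proof.* The squared inner products of $\alpha\in\mathbb R^Q$ with the $Q$ Hadamard rows sum to $Q|\alpha|^2$. The fair signs remove cross terms between frames. Hence $\mathbb E(\sum_A\alpha_AU_k(A))^2=\sum_A\alpha_A^2$.

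Given $U_k$, the row of experiment $j$ in each frame is uniform on $Q-1$ rows. The corresponding conditional moment for $U_j$ is thus at most $\frac Q{Q-1}\sum_A\alpha_A^2\le2\sum_A\alpha_A^2$. Apply this bound first, and then the identity for $U_k$. ∎

Put $r_{k,t}=\int(X_{k,s}-X_{k,t})G_{k,t}(ds)$. Then $2\int W_{k,s}G_{k,t}(ds)=\delta_{k,t}(1+X_{k,t})+r_{k,t}$. For every design, suppressing time indices,
$$Z_k=\underbrace{\int X_k\Big(2y+\sum_j\delta_j\Big)f}_{\mathcal E_{\rm base}}+\underbrace{\sum_{j\ne k}\int\delta_jX_kX_jf}_{\mathcal E_{\rm simul}}+\underbrace{\int X_kr_kf}_{\mathcal E_{\rm carry}}+\underbrace{\sum_{j\ne k}\int X_kr_jf}_{\mathcal E_{\rm cross}}. \tag{A.2}$$

Consider the coded switchback. Its frames have length at most $K\ell$, and there are at most $2T/\ell$ cells. Each cell has event probability at most $\kappa\ell/T$. Its total length is therefore at most $\kappa^2\ell$, so it has at most $2(q+1)+\kappa^2$ pieces.

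On an interval of length at most $w$, every $m\in\mathcal H$ is within $e(w)$ of a polynomial of degree below $q$. Use the Taylor polynomial if $w\le P$, and zero otherwise.

*Mean outcome.* Balance removes $y^{\rm per}$. The remainder of $2y+\sum_j\delta_j$ lies in $(2b+Ka)\mathcal H$. On each piece and its translate by $T/2$, the sign function annihilates the approximating polynomials. Different pieces have independent signs. Writing $\mu_i\le\kappa\ell/T$ for their event probabilities,
$$\mathbb E\mathcal E_{\rm base}^2\lesssim(b+Ka)^2e(\ell)^2\sum_i\mu_i^2\lesssim(b+Ka)^2\psi(\ell).$$

*Simultaneous experiments.* In both $\mathcal E_{\rm simul}$ and $\mathcal E_{\rm cross}$, terms with different $j$ are orthogonal, because replacing $U_j$ by $-U_j$ preserves the design.

The $j$th term of $\mathcal E_{\rm simul}$ is
$$\sum_AU_k(A)U_j(A)\int_A(\delta_{j,t}+\delta_{j,t+T/2})f(t)\,dt.$$
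Cells in a frame have equal moments, and distinct rows are orthogonal. We may therefore subtract any polynomial of degree below $q$ from $\delta_{j,t}+\delta_{j,t+T/2}$ on each frame. The remaining coefficients have size $\lesssim a\,e(K\ell)\ell/T$. Lemma A.2 gives
$$\mathbb E\mathcal E_{\rm simul}^2\lesssim K\cdot\frac T\ell\cdot a^2e(K\ell)^2\frac{\ell^2}{T^2}=a^2\psi(K\ell).$$

*Carryover.* Join each cell to its translate by $T/2$, and set $\zeta_{t+T/2}=-\zeta_t$. Each cell is now a union of $\lesssim1$ intervals of length at most $\ell$ on which $\zeta$ is constant. For any $j$,
$$\int X_kr_jf=\sum_{A,A'}\gamma_j(A,A')U_k(A)U_j(A'),$$
where
$$\gamma_j(A,A')=\int_A\zeta_t\int\big[\zeta_s\mathbf 1_{A'}(s)-\zeta_t\mathbf 1_{A'}(t)\big]G_{j,t}(ds)\,f(t)\,dt .$$

Suppose $t$ lies in one of these intervals, with left endpoint $\iota$. The bracket vanishes for $s\in[\iota,t]$. For other $s$, its absolute values sum over $A'$ to at most $2$. Integrating $2\theta_j(t-\iota)f(t)$ yields
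$$\sum_{A'}|\gamma_j(A,A')|\lesssim a\min\{h,\ell\}/T. \tag{A.3}$$

Summing over $A$ gives $|\mathcal E_{\rm carry}|\lesssim a\min\{1,h/\ell\}$. Applying Lemma A.2 conditionally on $\zeta$, and using $K\ell\le T$, gives
$$\mathbb E\mathcal E_{\rm cross}^2\lesssim K\cdot\frac T\ell\cdot\frac{a^2\min\{h,\ell\}^2}{T^2}\le a^2\min\{1,h/\ell\}^2 .$$

*Errors and sampling.* We have $\mathbb E[X_{k,s}X_{k,t}]=0$ unless $s$ and $t$ lie in the same piece modulo $T/2$. Hence $V^{\rm meas}\lesssim\sigma^2\min\{\tau,\ell\}/T$. Also $|Y_t|\le B+b+Ka$, so $V^{\rm samp}\lesssim\sigma^2+(B+b+Ka)^2$. Substitution in (A.1) and (A.2) completes the proof. ∎

### A.3. Proof of the Lower Bound in Theorem 3.2

Fix any design. We evaluate it on several models, in which all unspecified components are zero. Each model has $V^{\rm meas}\ge0$. By (A.1), $R$ is then at least $V^{\rm samp}/n$ and at least $(\mathbb EZ_k^2+V^{\rm meas})/2$. These bounds may be averaged over $k$ and over models. It suffices to bound $R$ below by each term separately, provided that we use one common $\ell$.

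Let $\Lambda_t=\sum_jW_{j,t}$. Then $\mathbb E\Lambda_t=K/2$. Since $X_{k,t}=1$ implies $\Lambda_t\ge1$,
$$|2X_{k,t}\Lambda_t-1|\ge\Lambda_t. \tag{A.4}$$

**Step 1: Event sampling.** Independent errors of variance $\sigma^2$ give $V^{\rm samp}=4\sigma^2$. The constant baseline $B+b$ gives $V^{\rm samp}=4(B+b)^2$. The model $Y_t=a\Lambda_t$ gives $V^{\rm samp}\ge a^2K^2/4$ by (A.4). This proves the $1/n$ term.

**Step 2: Small carryover bias forces persistent paths.** Let $\Delta(s,t)$ be the fraction of experiments with $X_{k,s}\ne X_{k,t}$. Define
$$D(u)=\frac1T\int_0^{(T-u)_+}\mathbb E\Delta(t,t+u)\,dt,\qquad d=\frac1h\int_0^hD(u)\,du .$$

Let $G_{k,t}$ be $a/2$ times the difference between the point mass at $t$ and the uniform law on $[(t-h)_+,t]$. The total effect is zero, and
$$Z_k\ge\frac{a}{\kappa Th}\iint_{0<t-s<h}\mathbf 1\{X_{k,s}\ne X_{k,t}\}\,ds\,dt .$$
Using this model for each $k$ in turn and averaging gives
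$$R\gtrsim a^2d^2. \tag{A.5}$$

Set $\eta=(96\kappa)^{-2}$ and $c_0=\eta/(8\kappa)$. Letting $\ell\to0$ shows that $\inf\Psi\le a^2$, so we are done if $d>c_0$. Otherwise fix
$$\ell=\min\{T,c_0h/d\}\in[h,T].$$

The triangle inequality for $\Delta$ shows that $D$ is subadditive. With $p=\lceil\ell/h\rceil\le2\ell/h$,
$$\int_0^\ell D\le p\int_0^hD(pu)\,du\le p^2hd\le4\ell^2d/h .$$

Take $\lfloor T/\ell\rfloor$ consecutive *blocks* of length $\ell$. They cover at least half of the horizon. Draw an independent uniform point in each block, and let $t^*$ be the point in the block containing $t$. Then
$$\mathbb E\int_{\rm blocks}\Delta(t,t^*)f(t)\,dt\le\frac{2\kappa}\ell\int_0^\ell D\le\frac{8\kappa\ell d}h\le\eta. \tag{A.6}$$

**Step 3: Mean outcome and correlated errors.** Let $\varphi_1,\dots,\varphi_J$ take values in $[0,1]$ and have disjoint supports, each inside one block. Suppose $\sum_i\int\varphi_if\ge1/(4\kappa)$.

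Let $F_{k,t}$ be either $X_{k,t}$ or $(2X_{k,t}\Lambda_t-1)/K$. In both cases, using (A.4),
$$\mathbb E|F_{k,t^*}|\ge\tfrac12,\qquad\frac1K\sum_k|F_{k,t}-F_{k,t^*}|\le6\Delta(t,t^*).$$
By (A.6), $K^{-1}\sum_{k,i}\mathbb E|\int F_k\varphi_if|\ge1/(8\kappa)-6\eta\ge1/(16\kappa)$. Cauchy–Schwarz gives
$$\frac1K\sum_{k,i}\mathbb E\Big(\int F_k\varphi_if\Big)^2\gtrsim\frac1J. \tag{A.7}$$

Fix a smooth bump with values in $[0,1]$, support in $(0,1)$, and integral at least $1/2$. If $\varphi_i$ are its rescalings to disjoint intervals of length $w$, then
$$c_\beta\,e(w)\sum_i\omega_i\varphi_i\in\mathcal H\quad\text{for all signs }\omega_i, \tag{A.8}$$
for some $c_\beta>0$ depending only on $\beta$. Indeed, the sum is bounded by one and has Hölder seminorm $\lesssim w^{-\beta}$.

Place one bump on each block, and let $m$ be the function in (A.8) with independent fair signs. The model $Y_t=bm(t)$ has $Z_k=2b\int X_kmf$. The model $Y_t=am(t)\Lambda_t$ has $Z_k=a\int(2X_k\Lambda-1)mf$. Averaging over the signs and applying (A.7) gives
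$$R\gtrsim(b+Ka)^2\psi(\ell). \tag{A.9}$$

Next divide each block into $\lceil\ell/\tau\rceil$ equal parts. Give all events in a part a common error $\pm\sigma$, with independent fair signs across parts. Assumption 3.4 holds, and $V^{\rm meas}=4\sigma^2\sum_i\mathbb E(\int X_k\varphi_if)^2$, where $\varphi_i$ are now the indicators of the parts. By (A.7),
$$R\gtrsim\sigma^2\min\{\tau,\ell\}/T. \tag{A.10}$$

**Step 4: Simultaneous experiments.** Let
$$r=\min\big\{\max\{1,\lfloor K/2\rfloor\},\lfloor T/\ell\rfloor\big\},\qquad w=r\ell\ge\tfrac13\min\{K\ell,T\}.$$
Form $\lfloor T/w\rfloor$ disjoint windows of $r$ consecutive blocks, and place a bump $\varphi_i$ on each. The masses $\mu_i=\int\varphi_if$ sum to at least $1/(4\kappa)$.

Give experiment $j$ the instantaneous effect $ac_\beta e(w)\sum_i\omega_{ji}\varphi_i$, with independent fair signs $\omega_{ji}$. Let $X_t\in\{\pm1\}^K$ be the assignment vector, and put
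$$\Omega_i=\int X_t(X_t+\mathbf 1)^\top\varphi_i(t)f(t)\,dt-\mu_i\,\mathrm{Id}.$$
Then $Z_k=ac_\beta e(w)\sum_{i,j}\omega_{ji}(\Omega_i)_{kj}$. Averaging over the signs and over $k$ gives
$$R\gtrsim a^2e(w)^2\sum_i\frac{\mathbb E\|\Omega_i\|_F^2}K\ge a^2e(w)^2\sum_i\mathbb E\Big(\frac{\|\Omega_i\|_*}K\Big)^2, \tag{A.11}$$
where $\|\cdot\|_*$ is the sum of the singular values.

Define $\Omega_i^*$ by replacing $X_t$ with $X_{t^*}$. The matrix $\Omega_i^*+\mu_i\mathrm{Id}$ has rank at most $r$. Thus $\Omega_i^*$ acts as $-\mu_i$ on a subspace of dimension at least $K-r$. For $K\ge2$, this gives $\|\Omega_i^*\|_*\ge\mu_iK/2$. For $K=1$ we have $\Omega_i^*=\pm\mu_i$, so the same bound holds.

For sign vectors $x,x'$,
$$\|x(x+\mathbf 1)^\top-x'(x'+\mathbf 1)^\top\|_*\le3\sqrt K\,|x-x'| .$$
Moreover, $|X_t-X_{t^*}|=2\sqrt{K\Delta(t,t^*)}$. By (A.6) and Cauchy–Schwarz,
$$\sum_i\frac{\mathbb E\|\Omega_i\|_*}K\ge\frac1{8\kappa}-6\sqrt\eta=\frac1{16\kappa}.$$
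There are at most $T/w$ windows, so (A.11) implies
$$R\gtrsim a^2\psi(w)\gtrsim a^2\psi(\min\{K\ell,T\}). \tag{A.12}$$

**Step 5: Conclusion.** If $\ell\ge T/K$, then (A.12) gives $R\gtrsim a^2\ge\inf\Psi$. Otherwise $d=c_0h/\ell$, and (A.5), (A.9), (A.10), and (A.12) together give $R\gtrsim\Psi(\ell)$. ∎

### A.4. Proofs of Corollary 3.1 and Proposition 3.1

*Proof of Corollary 3.1.* Put $x=K\ell/T\in(0,1]$ and $u=Kh/T$. Since $K^2\le K^{2\beta+1}$,
$$\Psi(\ell)\asymp a^2\big[\min\{1,u/x\}^2+x^{2\beta+1}\big].$$
If $u\le1$, the decreasing and increasing terms are equal at $x=u^{2/(2\beta+3)}$, which gives the stated rate. If $u>1$, the first term equals one for every $x$. ∎

*Proof of Proposition 3.1.* Let $\rho_k(s,t)=\mathbb E[X_{k,s}X_{k,t}]$.

With independent coins, take $Y_t=a\Lambda_t$. Then $Z_k=aK\int X_kf+a\sum_{j\ne k}\int X_kX_jf$. The second term has mean zero given $X_k$ and the partitions. Since $0\le\rho_k\le1$,
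$$\mathbb EZ_k^2\ge a^2K^2\iint\rho_kff\ge a^2K^2\iint\rho_k^2ff .$$

For an uncoordinated design, give each $j\ne k$ a constant instantaneous effect $\pm a$, with independent fair signs. Averaging over the signs gives
$$\mathbb EZ_k^2=a^2\sum_{j\ne k}\mathbb E\Big(\int X_k(1+X_j)f\Big)^2\ge a^2(K-1)\iint\rho_k^2ff. \tag{A.13}$$

Take $d$ and $\ell$ from Step 2 above. If $d>c_0$, then $R\gtrsim a^2$. Otherwise, restrict the double integral to pairs in the same block. Since $K^{-1}\sum_k\rho_k^2\ge1-4\,\mathbb E\Delta$, (A.6) gives
$$\frac1K\sum_k\iint\rho_k^2ff\ge\frac\ell{\kappa T}\Big(\frac1{2\kappa}-4\eta\Big)\gtrsim\frac\ell T .$$

Hence $R\gtrsim a^2\lambda\ell/T$, with $\lambda=K^2$ in the first case and $\lambda=K$ in the second. If $\ell=T$, we are done. Otherwise (A.5) gives
$$R\gtrsim a^2\big(h^2/\ell^2+\lambda\ell/T\big)\gtrsim a^2(\lambda h/T)^{2/3}.\qquad∎$$

### A.5. Proof of Theorem 3.3

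Here $O(\cdot)$ and $o(\cdot)$ may depend on the fixed parameters. They are uniform over models and, in the lower bound, over designs.

**Lower bound.** For an uncoordinated design, write $p(s,t)=\mathbb P(X_{k,s}\ne X_{k,t})$ and $\rho=1-2p$. Put
$$L_u=\int_u^Tp(t-u,t)f(t)\,dt,\qquad L=\sup_{0\le u\le h}L_u .$$

Let $G_{k,t}$ be a point mass of size $a$ at $(t-u)_+$, where $u\le h$. Its contribution to $Z_k$ has mean at most $-2aL_u$. Give the other experiments the random effects used in (A.13). Averaging over their signs removes the cross terms, so
$$\frac n{n-1}\cdot\frac R{a^2}\ge4L^2+(K-1)\iint\rho^2ff. \tag{A.14}$$

Let $c^3=3h^2I/\nu$, and define $z(t,v)=(1-v\sqrt{f(t)}/c)_+$ for $v\ge0$. This function vanishes for $v>v_0=c\sqrt{\kappa T}$. For small $h$, we have $v_0<T/4$.

For a balanced design, shifting one argument by $T/2$ modulo $T$ preserves $\rho^2ff$ and moves the band $|s-t|\le v_0$ to a disjoint set. In either class, the inequality $\rho^2\ge2z\rho-z^2$ therefore gives
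$$\iint\rho^2ff\ge2\chi\int_0^{v_0}\!\int_0^{T-v}\big[2z-z^2-4z\,p(t,t+v)\big]f(t)f(t+v)\,dt\,dv. \tag{A.15}$$
By uniform continuity of $f$, the terms $2z-z^2$ contribute $(2/3+o(1))cI$ to the double integral on the right.

To bound the last term, write $v=mh+u$ with $m$ an integer and $0\le u<h$. Then
$$p(t,t+v)\le\sum_{i=1}^mp\big(t+(i-1)h,\,t+ih\big)+p(t+v-u,\,t+v).$$
Uniformly for $t\le t'\le t+v$ and $v\le v_0$,
$$z(t,v)f(t)f(t+v)\le\big[z(t',v)f(t')+o(1)\big]f(t').$$
Substituting $t'=t+ih$ in the $i$th summand gives
$$\int_0^{T-v}z\,p(t,t+v)f(t)f(t+v)\,dt\le\frac vh\int_h^T\big[z(t',v)f(t')+o(1)\big]p(t'-h,t')f(t')\,dt'+O(L).$$

Now $\int_0^{v_0}v\,z(t',v)f(t')\,dv=c^2/6$ for every $t'$, and $h=o(c)$. The integral of the last bound over $v$ is thus at most $(1+o(1))c^2L/(6h)$. Combining (A.14) and (A.15),
$$\frac n{n-1}\cdot\frac R{a^2}\ge4L^2+\frac{4\nu}3\Big[(1-o(1))\,cI-(1+o(1))\frac{c^2L}h\Big].$$

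Minimize the right side over $L$ and use $\nu^2c^4/(9h^2)=\nu cI/3$. This gives $R\ge(1-o(1))a^2\nu cI$, which is the lower bound in (3.1).

**Risk of the clock switchback.** Now let $c$ be any scale of order $h^{2/3}$. Both terms in (3.2) have order $c$. The sampling and measurement terms in (A.1) are $O(1/n+\tau)=o(c)$. It remains to bound the four terms of (A.2).

The label signs $\xi_i$ of one team satisfy
$$\mathbb E\Big(\sum_i\alpha_i\xi_i\Big)^2=\frac N{N-1}\sum_i(\alpha_i-\bar\alpha_i)^2\le2\sum_i\alpha_i^2, \tag{A.16}$$
where $\bar\alpha_i$ is the mean over the group containing $i$.

*Mean outcome.* The periodic part is absent if $\chi=1$ and cancels if $\chi=2$. Let $m=2y^{\rm sm}+\sum_j\delta_j$. If $\chi=2$, replace $m(t)$ by $m(t)-m(t+T/2)$. Given the offset, $\mathcal E_{\rm base}=\sum_i\alpha_i\xi_i$, where $\alpha_i$ is the integral of $mf$ over the interval with label $i$.

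For a full interval, $\alpha_i$ is $c$ times the value of $mf/g$ at some point of that interval. The class $\mathcal H$ is equicontinuous, and a group has length $O(Nc)=o(1)$. So $\alpha_i-\bar\alpha_i=o(c)$ in complete groups. At most two groups are incomplete. By (A.16),
$$\mathbb E\mathcal E_{\rm base}^2=o(c)+O(Nc^2)=o(c).$$

*Carryover from other experiments.* Given the offsets, $\int X_kr_jf$ is a bilinear form in two independent vectors of label signs. Each interval of team $k$ meets $O(1)$ intervals of team $j$. As in (A.3), each of the $O(1/c)$ rows of the coefficient matrix has absolute sum $O(h)$. Applying (A.16) twice gives $\mathbb E\mathcal E_{\rm cross}^2=O(h^2/c)=o(c)$.

*Simultaneous experiments.* Independence gives $\mathbb E\mathcal E_{\rm simul}^2\le a^2(K-1)\iint\rho^2ff$. For $s,t<T/\chi$,
$$\rho(s,t)=\big(1-|\Phi(s)-\Phi(t)|\big)_++O(1/N)\,\mathbf 1\{|\Phi(s)-\Phi(t)|\le N\}.$$
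The squared $L^2$ norm of the remainder is $O(c/N)=o(c)$. Since $\int_{\mathbb R}(1-|x|)_+^2dx=2/3$,
$$\iint\rho^2ff=(1+o(1))\,\chi^2\,\frac{2c}3\int_0^{T/\chi}\frac{f^2}g=(1+o(1))\frac{2\chi c}3\int\frac{f^2}g. \tag{A.17}$$

*Own carryover.* Before the first switch, $r_{k,t}=0$. Afterwards, $|r_{k,t}|\le2\theta_k(t-\iota)$, where $\iota$ is the latest switch. Every complete group contains a switch, so $t-\iota=O(Nc)=o(1)$. Therefore
$$|\mathcal E_{\rm carry}|\le(1+o(1))\,2ah\sum_{\text{switches }\iota}f(\iota).$$

Given the offset, the sum of $f$ over all interval endpoints is $(1+o(1))c^{-1}\int fg$. Apart from the point $T/2$, each endpoint is a switch with probability $1/2+O(1/N)$. Each switch indicator is independent of all but $O(N)$ others. The sum over switches thus has variance $O(N/c)=o(c^{-2})$, and
$$\mathbb E\mathcal E_{\rm carry}^2\le(1+o(1))\,\frac{a^2h^2}{c^2}\Big(\int fg\Big)^2 .$$

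The term $\mathcal E_{\rm carry}$ depends only on $X_k$, and $\mathbb E[\mathcal E_{\rm simul}\mid X_k]=0$. The two leading terms are therefore orthogonal. This proves the upper bound in (3.2).

For this design, $p(t-h,t)=(1+o(1))hg(t)/(2c)$ uniformly outside a set of length $O(h)$. Hence $L\ge(1-o(1))h\int fg/(2c)$. Equations (A.14) and (A.17) give the matching lower bound in (3.2).

Finally, for $g=\sqrt f$ and $c^3=3h^2I/\nu$, the right side of (3.2) is $(1+o(1))a^2\nu cI$. This equals the right side of (3.1). ∎
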